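# A Dvoretzky-Type Theorem for Equilibrium Problems and the Approximate Symmetry of the Lyapunov Functional in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $F$ be a smooth Banach space with Lyapunov functional $\phi$. We prove that $\phi(x,y)\le K\phi(y,x)$ holds for some constant $K$ if and only if some uniformly convex space $E$ has the following property. Take any bifunction on $E$, not necessarily monotone, that vanishes on the diagonal, is convex in its second variable, and is uniformly continuous on bounded sets. Then every finite-dimensional subspace of $F$ has almost isometric copies in $E$ in which the equilibrium problem on every affine section of the unit ball is almost solved by the generalized projection of the origin. One separable, uniformly convex and uniformly smooth space $E$ serves all spaces $F$ with a given $K$, and these spaces are finitely representable in every equivalent norm on $E$.

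## 1. Introduction

All Banach spaces are real. The dual of $E$ is $E^*$, and its closed unit ball is $B_E$. Let $Q\subset E$ be convex, let $\Theta:E\times E\to\mathbb R$ and $A:E\to E^*$ be mappings, and let $\psi:E\to\mathbb R$ be convex. The generalized mixed equilibrium problem [1, 2] asks for $u\in Q$ with

$$\Theta(u,v)+\langle v-u,Au\rangle+\psi(v)-\psi(u)\ge0,\qquad\forall v\in Q.\tag{1.1}$$

We call $u$ an $\varepsilon$-solution if the left side is always at least $-\varepsilon$. Three cases matter here.

(I) For $\Theta=0$ and $A=0$, one minimizes $\psi$ on $Q$. The function $\psi$ may be any equivalent norm.

(II) For $\Theta=0$ and $\psi=0$, one obtains the variational inequality for $A$.

(III) If, in (II), $A$ is the duality mapping $J$, the solution is the generalized projection $\Pi_Q0$ of Alber [3].

The hybrid methods of Takahashi and Zembayashi [4] and of Zhu and Chang [1] solve equilibrium problems by means of generalized projections, and they measure progress by the Lyapunov functional $\phi$. Both tools depend on the norm, while (1.1) does not. One may therefore ask which parts of the geometry of $J$ and $\phi$ are accidents of the chosen norm, and which parts reappear in every problem (1.1) posed on the space.

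For case (I) there are classical results. In 1961, Dvoretzky [5] found almost isometric copies of all Euclidean spaces in every infinite-dimensional Banach space. In 1971, Milman [6] chose the copies so that a given uniformly continuous function is almost constant on their spheres. In 1976, Krivine [7] found almost isometric copies of $\ell_p^n$ in every equivalent norm on $\ell_p$. The corresponding theorem for functions is in [8], and stronger Ramsey theorems for $L_p$ are in [9].

For an arbitrary finite-dimensional space, such theorems are known when the ambient space is $\ell_\infty^N$ with $N$ large; see [10]. The earlier results known to us with a uniformly convex ambient space are tied to the spaces $\ell_p$.

In this paper we determine exactly which norms can be forced on all equilibrium problems in a uniformly convex space, in the sense of Definition 2.1. They are the norms with

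$$\phi(x,y)\le K\phi(y,x),\qquad\forall x,y.\tag{1.2}$$

This condition is known in optimization as positivity of the symmetry coefficient [11–13]. Our results concern the structure of (1.1); we do not propose a new algorithm.

The proof combines several known ideas: analytic families of norms on trees (Pytlik and Szwarc [14]), spaces of Taylor coefficients (Rochberg [15]), logarithmic cutoffs (Kalton and Peck [16]), convexification by type (Kalton [17]), and concentration on products of embeddings (compare [18]). Graphs of large girth, which we use, also enter a recent construction of a superreflexive space for a different purpose [19].

## 2. Preliminaries

Let $F$ be a smooth Banach space. Its duality mapping is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

The generalized projection $\Pi_Qx$ minimizes $\phi(\cdot,x)$ on $Q$. A point $p$ of an affine subspace $H$ minimizes $\phi(\cdot,0)$ on $H$ exactly when $\langle y-p,Jp\rangle=0$ for all $y\in H$.

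A linear map $\iota$ is an *$\varepsilon$-isometry* if $(1-\varepsilon)\|x\|\le\|\iota x\|\le(1+\varepsilon)\|x\|$ for all $x$. The space $F$ is *finitely representable* in $E$ if its finite-dimensional subspaces admit $\varepsilon$-isometries into $E$ for all $\varepsilon>0$.

**Definition 2.1.** (1) A smooth space $F$ is *$K$-symmetric*, where $K\ge1$, if (1.2) holds.

(2) A bifunction $\Theta:E\times E\to\mathbb R$ is *regular* if it is uniformly continuous on bounded sets and convex in its second variable.

(3) A smooth space $F$ is *equilibrium representable* in $E$ if the following holds. For every regular $\Theta$ vanishing on the diagonal, every finite-dimensional $F_0\subset F$, and every $\varepsilon>0$, there is an $\varepsilon$-isometry $\iota:F_0\to E$ with

$$\Theta(\iota p,\iota y)\ge-\varepsilon\quad\text{whenever }p,y\in B_{F_0}\text{ and }\langle y-p,Jp\rangle=0.\tag{2.1}$$

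Condition (2.1) says that $\iota\Pi_H0$ is an $\varepsilon$-solution on $\iota(H\cap B_{F_0})$, simultaneously for all affine subspaces $H$ that meet the ball. It applies to the left side of (1.1) if $\Theta$ is as in (3) and $A,\psi$ are uniformly continuous on bounded sets.

*Remark 2.2.* It suffices to check (1.2) on unit vectors, because for unit $x,y$ and $s,t\ge0$,

$$\phi(sx,ty)=(s-t)^2+st\,\phi(x,y).\tag{2.2}$$

The following spaces are $K$-symmetric for some $K$.

(i) Finite-dimensional spaces whose squared norm is $C^2$ with positive definite Hessian away from $0$.

(ii) The spaces $L_p$, $1<p<\infty$. On their spheres $\frac p2\phi$ is the Bregman distance of $\|\cdot\|^p$, so one integrates the scalar inequality in [12, 13].

(iii) The Schatten classes $S_p$, $1<p<\infty$, whose planes embed isometrically in $L_p$ [20].

Uniform convexity and uniform smoothness do not imply (1.2). A plane whose unit circle is locally the graph of $1-t^2$ for $t\ge0$ and of $1-t^4$ for $t\le0$ violates Lemma 2.4(c) below.

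*Remark 2.3.* We use the following classical facts; see [21–23].

(i) (Day) A common positive lower bound for moduli of convexity passes to subspaces, quotients, $\ell_p$-sums, and Bochner $L_p$-spaces, $1<p<\infty$. The new bound depends only on the old one and on $p$.

(ii) (Gurarii–Gurarii, James, Pisier) For each such bound there are numbers $\epsilon_l\to0$ such that every dyadic martingale $M_0,\dots,M_l$ with differences $d_1,\dots,d_l$ satisfies
$$\mathbb E\|M_l-M_0\|^2\le l\epsilon_l\sum_i\mathbb E\|d_i\|^2,\qquad \sum_i\mathbb E\|d_i\|^2\le l\epsilon_l\,\mathbb E\|M_l\|^2 .$$

(iii) (James) The unit ball of a nonsuperreflexive space contains arbitrarily long dyadic martingales with $\|d_i\|\ge1/4$ everywhere.

(iv) (Enflo, Asplund) A superreflexive space has an equivalent norm that is uniformly convex and uniformly smooth.

(v) (Aoki–Rolewicz) A quasi-norm $N$ satisfies $N(\sum z_i)^p\le C\sum N(z_i)^p$, where $p>0$ and $C$ depend only on its quasi-triangle constant.

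From now on $q=K+1$. The symbols $\lesssim$ and $\asymp$ hide constants that depend **only on $K$**. A norm is called *$K$-uniform* if its modulus of convexity has a positive lower bound depending only on $K$. Put

$$\Delta_x(v)=\|x+v\|^2+\|x-v\|^2-2\|x\|^2=\phi(x+v,x)+\phi(x-v,x).$$

Estimates like the following are familiar from the engulfing property of convex functions [24].

**Lemma 2.4.** *Let $F$ be $K$-symmetric. For $x,x',v\in F$ and $\lambda\ge1$:*

(a) $\Delta_x(\lambda v)\le\lambda^q\Delta_x(v)$;

(b) $2|\langle v,Jx-Jx'\rangle|\le\Delta_x(v)+\phi(x,x')$;

(c) $\Delta_{x'}(x-x')\lesssim\phi(x,x')$;

(d) $\Delta_{x'}(v)\lesssim\Delta_x(v)+\phi(x,x')$.

*Proof.* Let $g(t)=\phi(x+tv,x)$. Then $\phi(x+bv,x+av)=g(b)-g(a)-g'(a)(b-a)$. Condition (1.2) for the parameters $0,t$ gives $tg'(t)\le qg(t)$, which proves (a).

Since $-g'(-1)\ge g(-1)$, condition (1.2) for the parameters $-1,2K$ gives
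$$2Kg(-1)\le\phi(x+2Kv,x-v)\le K\phi(x-v,x+2Kv)\le K\bigl(g(-1)+2q\,g(2K)\bigr).$$
Hence $g(-1)\le2q(2K)^qg(1)$. With base point $x'$ and direction $x-x'$, this proves (c).

Part (b) follows from
$$0\le\phi(x\pm v,x')=\phi(x\pm v,x)+\phi(x,x')\pm2\langle v,Jx-Jx'\rangle .$$

Finally, $x'\pm v$ is the midpoint of $x\pm2v$ and $2x'-x$. Convexity of $\phi(\cdot,x')$ and the last identity give $\Delta_{x'}(v)\le\frac12\Delta_x(2v)+\Delta_{x'}(x-x')$. This proves (d). □

By (a) and (c), $\phi(x,x')=0$ only if $x=x'$.

**Lemma 2.5.** *Let $F$ be $K$-symmetric and $(x_i)$ a family in $B_F$. Put $\Psi(\xi)=\sum_i\Delta_{x_i}(\xi_i)$ and $\|\xi\|_\Psi=\inf\{t>0:\Psi(\xi/t)\le1\}$. This norm is $K$-uniform and does not increase when coordinates are multiplied by numbers in $[-1,1]$. Disjointly supported vectors satisfy*
$$\sum_s\|\xi^s\|_\Psi^q\le\Bigl\|\sum_s\xi^s\Bigr\|_\Psi^q.\tag{2.3}$$
*If $\xi$ has just one nonzero coordinate $v$, then $\|\xi\|_\Psi\asymp\|v\|$.*

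*Proof.* Each $\Delta_x$ is even and convex, which gives the monotonicity. By Lemma 2.4(a), $\Psi=1$ on the unit sphere and $\Psi(\xi)\ge\|\xi\|_\Psi^q$ in the unit ball. This gives (2.3). The last assertion holds because $\Delta_{x_i}(v)\le1$ for $\|v\|\le1/5$ and $\Delta_{x_i}(v)>1$ for $\|v\|\ge3$.

For uniform convexity, consider
$$\Gamma(h)=\Psi(\xi+h)+\Psi(\xi-h)-2\Psi(\xi)=\sum_i\bigl(\Delta_{x_i+\xi_i}(h_i)+\Delta_{x_i-\xi_i}(h_i)\bigr).$$
Suppose that $\|\xi\pm h\|_\Psi\le1$ and $\|h\|_\Psi=t>0$. Then $\|\xi\pm4h/t\|_\Psi\ge3$, so $\Gamma(4h/t)\ge4$. Lemma 2.4(a) yields $2-2\|\xi\|_\Psi^q\ge\Gamma(h)\ge4(t/4)^q$. □

The case of one index with $x_i=0$ shows that $F$ itself is $K$-uniform. The first half of the next proof follows Kalton [17].

**Lemma 2.6.** *Fix $C_0\ge1$ and a positive lower bound for moduli of convexity. There is an integer $m$ with the following property. Let $N_n$, $n\ge1$, be absolutely homogeneous functions on finite-dimensional spaces $Y_n$. Suppose that on every subspace of dimension at most $m$, $N_n$ is within a factor $C_0$ of a norm obeying the given bound. Then a separable, uniformly convex and uniformly smooth space $X$ contains all $Y_n$, and its norm is equivalent to $N_n$ on $Y_n$, uniformly in $n$.*

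*Proof.* Choose $l\ge2$ with $C_0^4\epsilon_l\le1/2$, and require $m\ge l$. Each $N=N_n$ is then a quasi-norm. For independent random signs,
$$\mathbb E\,N\Bigl(\sum_{i\le l}\pm y_i\Bigr)^2\le\frac l2\sum_{i\le l}N(y_i)^2 .$$
Iteration gives the constant $(l/2)^j$ for $l^j$ vectors. Hence there are $C,\gamma>0$ such that any $2^j$ vectors with $N(y_i)\le1$ admit signs with $N(2^{-j}\sum\pm y_i)\le C2^{-\gamma j}$.

We may take at most half of these signs negative. The average of the $y_i$ is then this signed average plus an average of $2^{j-1}$ vectors with $N\le1$, some possibly zero. Repeating, we write it as $\sum_{i=0}^jz_i$ with $N(z_i)\le C2^{-\gamma i}$.

By Remark 2.3(v) and approximation of coefficients by dyadic numbers, $N\le C_1$ on the convex hull of $\{N\le1\}$. Here $C_1$ is independent of $n$ and $m$. The gauge of this hull is a norm within a factor $C_1$ of $N$.

Now choose $l'$ with $(C_0C_1)^4\epsilon_{l'}\le1/32$, and require also $m\ge2^{l'}$. These norms satisfy
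$$\sum_{i\le l'}\mathbb E\|d_i\|^2\le\frac{l'}{32}\mathbb E\|M_{l'}\|^2$$
for dyadic martingales, and so does their $\ell_2$-sum. Apply Remark 2.3(iii) and (iv). □

We next define the norms on which the construction rests. Fix a finite-dimensional $K$-symmetric space $F$, an integer $D\ge1$, and a finite set $S$ of at least two unit vectors, no two of them opposite. For distinct $x,x'\in S$ put
$$w(x,x')=\tfrac12\min_{\sigma=\pm1}\bigl(\phi(x,\sigma x')+\phi(\sigma x',x)\bigr)\in(0,2],$$
and let $\Lambda=\max(1,1/\min w)$. By (1.2), $\phi(x,\sigma x')\ge2w(x,x')/q$ for both signs. Thus
$$|\langle x,Jx'\rangle|\le1-w(x,x')/q.\tag{2.4}$$

Let $T$ be the bipartite tree whose two kinds of vertices are called *nodes* and *cells*, and whose edges are labelled by $S$ as follows. Every cell has one edge of each label, and every node has $D$ edges of each label.

A *configuration* $y$ assigns $y_a\in\mathbb C$ to each node and $y_f\in F+iF$ to each cell. We norm $F+iF$ as $F\oplus_2F$, extend $Jx$ complex linearly, and put $\Delta_x(v+iv')=\Delta_x(v)+\Delta_x(v')$. All norms are regarded as real norms. An edge $\{a,f\}$ with label $x$ has the two *end values* $y_a$ and $\langle y_f,Jx\rangle$.

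Choose a node $o$ as root. Let $x_f$ be the label of the edge from the cell $f$ toward $o$. Let $y_e^-$ and $y_e^+$ be the end values of the edge $e$ nearer to and farther from $o$. For $\zeta\in\mathbb C$ define
$$\xi_f=y_f-\langle y_f,Jx_f\rangle x_f,\qquad\eta_e=y_e^+-\zeta y_e^-.\tag{2.5}$$
We call $(y_o,\xi,\eta)$ the *data* of $y$. Any data with $\langle\xi_f,Jx_f\rangle=0$ determine $y$ by recursion from the root.

Using Lemma 2.5 with the base points $x_f$, put
$$|\xi|_o=\inf_{\xi=\xi^1+\xi^2}\bigl(\|\xi^1\|_\Psi^q+\Lambda^q\|\xi^2\|_q^q\bigr)^{1/q},$$
where $\|\cdot\|_q$ is the $\ell_q$-norm. This norm has all the properties listed in Lemma 2.5. It depends only on the labels $x_f$ on the support of $\xi$, and
$$\|\xi\|_q\lesssim|\xi|_o\le\Lambda\|\xi\|_q.\tag{2.6}$$

Set $w_o=1$. If a node $a\ne o$ is joined to its parent $f$ by the label $x$, set $w_a=w(x_f,x)$. For a cell $f$ descending from $a$, let $d(a,f)$ be the sum of $w_b$ over the nodes strictly between them. Let $\xi^a_f=e^{-d(a,f)}\xi_f$ for these cells, and $\xi^a_f=0$ for the others. For $\rho=1-|\zeta|>0$ define, allowing infinite values,
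$$[\xi]_o^q=\sum_aw_a|\xi^a|_o^q,\qquad
\|y\|_{o,\zeta}^q=|y_o|^q+[\xi]_o^q+\rho^{1-q}\|\eta\|_q^q.\tag{2.7}$$
By Remark 2.3(i), these norms are $K$-uniform.

**Lemma 2.7.** *If $|\zeta|<1$ and $|1-\zeta|\le2\rho$, then $\|y\|_{o',\zeta}\lesssim\|y\|_{o,\zeta}$ for all nodes $o,o'$ and all configurations $y$.*

*Proof.* Assume that the right side is finite and $o\neq o'$. Let $o=a_0,f_1,a_1,\dots,f_n,a_n=o'$ be the path between the roots. Primes refer to the root $o'$. Write $x_i=x_{f_i}$, $x_i'=x'_{f_i}$, $\xi_i=\xi_{f_i}$, and $w_i=w(x_i,x_i')$. Off the path, the data and base points agree for the two roots.

Split $\{1,\dots,n\}$ into intervals $I$ with $\sum_Iw_i\le3$, where $\sum_Iw_i\ge1$ except possibly for the last interval.

(I) *Reduction to the path.* Call the nodes adjacent to $f_1,\dots,f_n$ *gates*. All other nodes contribute equally to $[\xi]_o^q$ and $[\xi']_{o'}^q$. Let $\Sigma$ and $\Sigma'$ be the contributions of the gates.

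For a gate $b$, put $\beta^b_f=e^{-d(b,f)}\xi_f$ if $f$ is off the path and $b$ is its nearest gate, and $\beta_f^b=0$ otherwise. This vector is the same for both roots. Assign each gate to one index $i$ for which it is adjacent to $f_i$. Let $\gamma_i$ be the sum of $\xi_i$, placed at $f_i$, and the vectors $\beta^b$ assigned to $i$. Put $\gamma_I=\sum_I\gamma_i$. We claim that
$$\Sigma\asymp\sum_I|\gamma_I|_o^q,\qquad\Sigma'\asymp\sum_I|\gamma'_I|_{o'}^q.\tag{2.8}$$

The gates off the path contribute at most $2\sum_I|\gamma_I|_o^q$, by (2.3).

Put $W_j=w_1+\dots+w_j$. The vector $\xi^{a_j}$ arises from $\sum_i\gamma_i$ by multiplying coordinates by certain factors. On $\gamma_i$ these factors are $0$ for $i<j$ and lie in $\{0,1\}$ for $i=j$. For $i>j$ they lie in $e^{-(W_{i-1}-W_j)}[e^{-2},1]$.

Number the intervals consecutively. If $j\in I_s$, or if $j=0$ and $s=1$, it follows that
$$|\xi^{a_j}|_o\lesssim\sum_{t\ge s}e^{-(t-s)}|\gamma_{I_t}|_o .$$
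For each $s$ these nodes have total weight at most $4$. Young's inequality gives the upper estimate for $\Sigma$.

Conversely, let $I$ begin at $i_0$, and consider the $j<i_0$ with $W_{i_0-1}-W_j\le1$. They satisfy $|\gamma_I|_o\le e^6|\xi^{a_j}|_o$, and their nodes have total weight at least $1$. Each $j$ occurs for at most three intervals. This gives the lower estimate.

The argument allows the short interval to be at either end, so it also applies to $o'$.

(II) *Estimates on one interval.* Put $t_i=\langle y_{f_i},Jx_i\rangle$, $t_i'=\langle y_{f_i},Jx_i'\rangle$, and $b_i=|\langle\xi_i,Jx_i'\rangle|$. Let $\bar x_i=\pm x_i'$ attain the minimum defining $w_i$. Then $\phi(x_i,\bar x_i)\le2w_i$ and $b_i=|\langle\xi_i,J\bar x_i-Jx_i\rangle|$. Write $\xi_I$ for the restriction of $\xi$ to the cells $f_i$, $i\in I$.

By Lemma 2.4(b), the seminorm $\sum_I|\langle v_i,J\bar x_i-Jx_i\rangle|$ is $\lesssim\|v\|_\Psi$. It is also at most $6\Lambda\|v\|_q$, because $|I|\le3\Lambda$. Therefore
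$$\sum_Ib_i\lesssim|\xi_I|_o.\tag{2.9}$$

Furthermore,
$$\xi_i'=\xi_i+t_i(x_i-\bar x_i)+r_i\bar x_i,\qquad|r_i|\le w_i|t_i|+b_i .$$
Note that $\Delta_{\bar x_i}=\Delta_{x_i'}$. Estimate the three terms by Lemma 2.4(d), Lemma 2.4(c), and the triangle inequality with (2.9), respectively. We obtain
$$|\xi'_I|_{o'}\lesssim|\xi_I|_o+\max_I|t_i|.\tag{2.10}$$

(III) *The end values.* Put $v_i=\max(|y_{a_{i-1}}|,|t_i|,|t_i'|,|y_{a_i}|)$. Let $c_i$ be $b_i$ plus the sum of $|\eta_e|$ over the two path edges at $f_i$. From (2.4) and (2.5),
$$v_i\le|y_{a_{i-1}}|+c_i,\qquad|y_{a_i}|\le e^{-(w_i+\rho)/q}|y_{a_{i-1}}|+c_i .$$

Split $\{1,\dots,n\}$ again, now into intervals $B$ with $\sum_B(w_i+\rho)\le4$, this sum being at least $1$ except possibly for the last one. Each $B$ has at most $4/\rho$ elements and meets at most six intervals $I$. Across each $B$ but the last, the recursion contracts by a factor at most $e^{-1/q}$. The inequalities of Young and Hölder give
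$$V:=\sum_B\max_Bv_i^q\lesssim|y_o|^q+\sum_B\Bigl(\sum_Bc_i\Bigr)^q
\lesssim|y_o|^q+\sum_I\Bigl(\sum_Ib_i\Bigr)^q+\rho^{1-q}\|\eta\|_q^q .$$
By (2.8) and (2.9), $V\lesssim\|y\|_{o,\zeta}^q$.

(IV) *Conclusion.* We have $|y_{o'}|^q\le V$. By (2.8) and (2.10), $\Sigma'\lesssim\Sigma+V$. On a path edge, $\eta_e'=(1-\zeta^2)y_e^--\zeta\eta_e$, and $|1-\zeta^2|\le4\rho$. Hence
$$\rho^{1-q}\|\eta'\|_q^q\lesssim\rho\sum_iv_i^q+\rho^{1-q}\|\eta\|_q^q\le4V+\rho^{1-q}\|\eta\|_q^q .$$
Adding these estimates proves the lemma. □

## 3. Main Results

We first construct the ambient space. We then prove that (1.2) is necessary and record the consequences for norms and operators.

**Theorem 3.1.** *For every $K\ge1$ there is a separable, uniformly convex and uniformly smooth Banach space $E$ with the following property. Let $F$ be a finite-dimensional $K$-symmetric space, let $\mathcal F$ be a finite family of regular bifunctions on $E$, and let $\varepsilon>0$. Then there is an $\varepsilon$-isometry $\iota:F\to E$ such that*
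$$\Theta(s\iota x,\iota y)\ge\Theta\bigl(s\iota z,\langle y,Jx\rangle\iota z\bigr)-\varepsilon\tag{3.1}$$
*for all $\Theta\in\mathcal F$, $s\in[0,1]$, $y\in B_F$, and unit vectors $x,z\in F$.*

*Proof.* A line embeds in the Euclidean plane, so we assume $\dim F\ge2$. Fix $0<\delta<1$ and a finite $\delta$-dense subset $S$ of the unit sphere with no opposite vectors. The proof has five steps.

(I) *We define norms on Taylor coefficients.* Let $r=1-\delta^q/2$ and
$$\Omega=\{\zeta\in\mathbb C:|1-\zeta|<2(1-|\zeta|),\ |\zeta|<r\}.$$
This is a convex open set containing $[0,r)$. Integrals over $\Omega$ refer to area. For large $\nu$, the function $g=\zeta^\nu/\|\zeta^\nu\|_{L_q(\Omega)}$ satisfies
$$\int_\Omega|g|^q\rho\le\delta^q,\tag{3.2}$$
because this integral tends to $1-r$ as $\nu\to\infty$.

There is $k$ such that every holomorphic $h$ on $\Omega$ satisfies
$$h\equiv g\pmod{\zeta^k}\quad\Longrightarrow\quad\|h\|_{L_q(\Omega)}\ge\tfrac12.\tag{3.3}$$
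Otherwise, counterexamples with $k\to\infty$ would form a normal family. A limit would have the Taylor series of $g$ and hence equal $g$, contrary to Fatou's lemma.

Choose $D$ with $\Lambda D^{1/q-1}\le\delta$, and form the tree $T$. A *jet* is a finitely supported configuration whose entries are polynomials in $\zeta$ of degree less than $k$. Fix one Euclidean norm $|\cdot|$ on the entries at nodes and one on the entries at cells. Let $\|y\|_q$ be the resulting $\ell_q$-norm of a jet. Define
$$\|y\|_o=\inf_Y\Bigl(\int_\Omega\|Y(\zeta)\|_{o,\zeta}^q\Bigr)^{1/q},\tag{3.4}$$
where $Y$ ranges over all coordinatewise holomorphic configurations with $Y\equiv y\pmod{\zeta^k}$. Their support may be infinite.

There are $L\ge1$ and an integer $R$, depending on all choices so far, such that:

(a) $\|y\|_o\asymp\|y\|_{o'}$ for all roots;

(b) $L^{-1}\|y\|_q\le\|y\|_o\le L\|y\|_q$, and $\|\cdot\|_o$ is $K$-uniform;

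(c) $\|\sum_sy^s\|_o^q\asymp\sum_s\|y^s\|_o^q$ if the supports of the $y^s$ are at mutual graph distance greater than $2R+2$.

Part (a) follows from Lemma 2.7.

For (b), all weights $w_a$ lie in $[1/\Lambda,2]$. Thus (2.6) gives
$$\Lambda^{-1}\|\xi\|_q^q\lesssim[\xi]_o^q\le2\Lambda^q\Bigl(\sum_{l\ge0}e^{-ql/\Lambda}\Bigr)\|\xi\|_q^q.\tag{3.5}$$
Taking $Y=y$ proves the upper bound in (b).

For the lower bound, (3.5) and Cauchy's estimates bound the $\ell_q$-norms of the first $k$ Taylor coefficients of the data of $Y$. By (2.5), the $l$th coefficient of $Y$ at a vertex is a linear function of the $l$th coefficient of the data there and the $(l-1)$th coefficient of $Y$ at the parent. The degrees are bounded, so induction on $l$ proves the lower bound. Finally, (3.4) is a quotient norm of a subspace of an $L_q$-space with $K$-uniform values. Hence it is $K$-uniform.

For (c), define $[\xi]_{o,R}$ by restricting each $\xi^a$ in (2.7) to cells within graph distance $R$ of $a$. The omitted part is bounded by a tail of the series in (3.5). Therefore $[\xi]_{o,R}\le[\xi]_o\le2[\xi]_{o,R}$ for large $R$. The function $[\cdot]^q_{o,R}$ is additive on supports more than $2R$ apart.

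Index $\eta_e$ by the end of $e$ farther from $o$. The data of $y^s$ are then supported within distance $1$ of its support. The congruence $Y\equiv y$ is equivalent to the congruence of their data, and deleting coordinates of the data does not increase (2.7). So in (3.4) we may restrict the data to these neighborhoods. This proves (c).

(II) *We attach a copy of $F$ to each cell.* Let $U_a(\zeta)$ be the configuration with data $(1,0,0)$ for the root $a$. For a cell $f$ and $z\in F$, let $U_{f,z}(\zeta)$ take the value $z$ at $f$. Extend it by requiring the quantities (2.5) to vanish on all edges and all other cells, with $T$ oriented away from $f$.

Entries at distance $l$ from the starting vertex are multiples of $\zeta^l$. Thus $gU_a$ and $gU_{f,z}$ reduce modulo $\zeta^k$ to jets, which we call $u_a$ and $\iota_fz$. Each $\iota_f$ is linear.

Write $f\sim_xa$ if an edge with label $x$ joins $f$ to $a$. In this case put $t=\langle z,Jx\rangle$. For the root $a$, the only possibly nonzero data of $U_{f,z}-tU_a$ are
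$$y_a=(\zeta-1)t,\qquad\eta_{\{a,f\}}=(1-\zeta^2)t,\qquad\xi_f=z-tx .$$
The first two contribute $\lesssim\rho^{1/q}|t|$ to the norm, and the third contributes $\lesssim\|z-tx\|$. After averaging over the $D$ cells $f\sim_xa$, the third contributes at most $2\Lambda D^{1/q-1}\|z\|$, by (2.6).

Multiplication by $g(\zeta)$ increases norms by a factor at most $2|g(\zeta)|$. Using (3.2), (3.3), and (a), we obtain, for any of the norms $\|\cdot\|_o$,
$$\begin{gathered}
\|u_a\|\asymp1,\qquad\|\iota_fz\|\lesssim\|z\|,\qquad\|\iota_fx-u_a\|\lesssim\delta\quad(f\sim_xa),\\
\Bigl\|\frac1D\sum_{f\sim_xa}\iota_fz-\langle z,Jx\rangle u_a\Bigr\|\lesssim\delta\|z\|.
\end{gathered}\tag{3.6}$$

(III) *We pass from the tree to a finite graph.* Fix a root $o$ and an integer $m\ge1$. Let $M_0$ bound the number of vertices in a ball of radius $k$. Put
$$\tau=\frac1{4L^2M_0},\qquad\kappa=\frac1{8L^2m},\qquad M=\bigl(me^{1/\kappa}/\tau\bigr)^q .$$

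The tree $T$ is the universal cover of a labelled multigraph with one node and $D$ cells. Free groups are residually finite, so this multigraph has finite connected covers $G$ of arbitrarily large girth. Choose $G$ so that the $(R+1)$-neighborhood $U^+$ of every set $U$ of at most $M$ vertices induces a forest.

A jet $y$ on $G$ supported in such a set $U$ has a *lift* $\tilde y$ on $T$, obtained by lifting each component of $U^+$. The parts of $U$ in different components are more than $2R+2$ apart, both in $G$ and after lifting. On each component, two lifts differ by a label-preserving automorphism of $T$. By (a) and (c), any two lifts of $y$ have norms that agree up to $\asymp$. This also holds for different choices of $U$, since we can restrict to the support of $y$.

Let $\theta$ be the continuous function that equals $0$ on $[0,\tau e^{-1/\kappa}]$, equals $1$ on $[\tau,\infty)$, and is affine in $\log t$ in between. For a jet $y\ne0$ on $G$ put
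$$y^\flat_v=\theta(|y_v|/\|y\|_q)\,y_v,\qquad
N(y)=\bigl(\|\widetilde{y^\flat}\|_o^q+\|y-y^\flat\|_q^q\bigr)^{1/q},$$
and set $N(0)=0$. The support of $y^\flat$ has at most $M$ vertices, and we fix one lift for each support. Then $N$ is absolutely homogeneous.

We claim that on every subspace $W$ of dimension at most $m$, we have $N\asymp N_W$ for a $K$-uniform norm $N_W$.

Take an Auerbach basis $(e^j)$ of $(W,\|\cdot\|_q)$ and put $h_v=\sum_j|e^j_v|$. Then $\|h\|_q\le m$, and $|y_v|\le h_v$ for all unit vectors $y\in W$. Define the linear map $(Py)_v=\theta(h_v)y_v$. The set where $\theta(h_v)\ne0$ has at most $M$ vertices and supports both $Py$ and $y^\flat$. Fix a lift of this set and put
$$N_W(y)=\bigl(\|\widetilde{Py}\|_o^q+\|y-Py\|_q^q\bigr)^{1/q}.$$
This is a $K$-uniform norm, and $N_W(y)\ge\|y\|_q/(2L)$.

For unit $y\in W$ and $y_v\neq0$,
$$|(Py-y^\flat)_v|\le\kappa|y_v|\log(h_v/|y_v|)\le\kappa h_v .$$
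So replacing $Py$ by $y^\flat$ changes $N_W(y)$ by at most $2L\kappa m=1/(4L)\le N_W(y)/2$. This proves the claim, with constants independent of $m$.

If $y$ is supported in a ball of radius $k$, then $\|y-y^\flat\|_q\le\tau M_0\|y\|_q=\|y\|_q/(4L^2)$. Hence $N(y)\asymp\|\tilde y\|_o$. The jets $u_a$ and $\iota_fz$ are defined by a local rule, so they descend to $G$. Each vector in (3.6) is supported in a ball of radius $k$. Consequently (3.6) holds on $G$ with $N$ in place of the norm.

(IV) *We define $E$.* Choose $m$ by Lemma 2.6 for the constants in the claim of step (III).

In each dimension, choose a countable family of $K$-symmetric norms that is dense among all such norms, for uniform convergence of the norms and their duality mappings on bounded sets. By uniform continuity of the bifunctions, it suffices to prove the theorem for these spaces $F$.

Perform steps (I)–(III) for each of them and for $\delta=1/2,1/3,\dots$. Lemma 2.6 places all the resulting spaces in one separable, uniformly convex and uniformly smooth space $X$. The estimates (3.6) hold in $X$ with constants independent of $F$ and $\delta$. Put
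$$E=\ell_{3/2}(X).$$
This space is separable. By Remark 2.3(i) and duality, it is uniformly convex and uniformly smooth.

(V) *We choose the embedding at random.* Given $F$ and $\delta$, multiply all $u_a$ and $\iota_f$ by one factor so that the average of $\|u_a\|^{3/2}$ over the nodes of $G$ is $1$. The estimates (3.6) remain valid. Choose cells $f_1,\dots,f_n$ independently and uniformly, and put
$$\iota y=n^{-2/3}(\iota_{f_1}y,\dots,\iota_{f_n}y,0,\dots).$$

For $x\in S$, define $a_i$ by $f_i\sim_xa_i$, and let $u^x=n^{-2/3}(u_{a_1},\dots,u_{a_n},0,\dots)$. The $a_i$ are independent uniform nodes, so the law of $u^x$ does not depend on $x$. Given $a_i$, the cell $f_i$ is uniform among $D$ possibilities. Thus, for $y\in B_F$,
$$\|\iota\|\lesssim1,\qquad\|\iota x-u^x\|\lesssim\delta,\qquad
\bigl\|\mathbb E[\iota y\mid a_1,\dots,a_n]-\langle y,Jx\rangle u^x\bigr\|\lesssim\delta .$$

Let $\Theta\in\mathcal F$, $x,z\in S$, and $t=\langle y,Jx\rangle$. Uniform continuity and the conditional Jensen inequality give
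$$\begin{aligned}
\mathbb E\,\Theta(s\iota x,\iota y)&\ge\mathbb E\,\Theta(su^x,tu^x)-o(1)\\
&=\mathbb E\,\Theta(su^z,tu^z)-o(1)\ge\mathbb E\,\Theta(s\iota z,t\iota z)-o(1).
\end{aligned}\tag{3.7}$$
The errors tend to $0$ with $\delta$, uniformly in $n,x,y,z,s$.

Now keep $\delta$ fixed. Changing one $f_i$ moves $\iota$ by $\lesssim n^{-2/3}$ in operator norm. By the Efron–Stein inequality, each real Lipschitz function of $\iota$ has variance $O(n^{-1/3})$. A bounded, uniformly continuous real function on a metric space is a uniform limit of Lipschitz functions. Hence $\Theta(s\iota x,\iota y)$ and $\Theta(s\iota z,t\iota z)$ differ from their means by quantities tending to $0$ in probability as $n\to\infty$. The law of large numbers gives $\|u^x\|\to1$ in probability.

Let $s$ and $y$ range over finite $\delta$-nets. For large $n$, some realization of $\iota$ makes all these finitely many deviations smaller than $\delta$. If $\delta$ was chosen small enough, this $\iota$ is an $\varepsilon$-isometry. Moreover, (3.1) follows from (3.7) and the uniform continuity of $\Theta$ and $J$ on bounded sets. □

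*Remark 3.2.* Theorem 3.1 compares with [5–10] as follows.

(a) The spaces $\ell_p^n$, $1<p<\infty$, are replaced by arbitrary finite-dimensional $K$-symmetric spaces. These need have no isometries other than $\pm I$.

(b) The ambient space is uniformly convex and uniformly smooth. It depends neither on $F$ nor on its dimension.

(c) Bifunctions are treated as well as functions. The theorems in [9, 10] on colorings of higher-dimensional embeddings go in a different direction and are not implied by ours.

**Theorem 3.3.** *For a smooth Banach space $F$, the following are equivalent:*

(a) *$F$ is $K$-symmetric for some $K$;*

(b) *$F$ is equilibrium representable in a separable, uniformly convex and uniformly smooth space;*

(c) *$F$ is equilibrium representable in some uniformly convex space $E$.*

*Under* (c), *the constant $K$ depends only on the modulus of convexity of $E$.*

*Proof.* Assume (a). We may suppose that $\dim F_0\ge2$, replacing a line by the Euclidean plane. For $p,y$ as in (2.1), there is a unit vector $x\in F_0$ with $p=sx$ and $\langle y,Jx\rangle=s$, where $s=\|p\|$. When $p=0$, this uses the surjectivity of the duality mapping of $F_0$. Now (3.1) gives (2.1). Thus (a) implies (b), and (b) implies (c).

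Assume (c). Fix linearly independent unit vectors $x,y\in F$, let $F_0$ be their span, and put
$$\alpha=1-\langle y,Jx\rangle=\tfrac12\phi(y,x),\qquad\beta=1-\langle x,Jy\rangle=\tfrac12\phi(x,y).$$
By (2.2), it suffices to prove $\beta\le K\alpha$.

(I) *We close the pair to a cycle.* Let $x_0=x$, and let $x_1=y,x_2,\dots,x_r=x$ subdivide an arc of the unit circle of $F_0$. Put
$$a=\prod_{i=0}^{r-1}\langle x_{i+1},Jx_i\rangle,\qquad b=\prod_{i=0}^{r-1}\langle x_i,Jx_{i+1}\rangle .$$
The $i$th factors differ from $1$ by at most $\langle x_{i+1}-x_i,Jx_{i+1}-Jx_i\rangle$. The arc has finite length, and the duality mapping of $F_0$ is uniformly continuous on it. Therefore $a\to1-\alpha$ and $b\to1-\beta$ as the mesh tends to $0$.

Fix a subdivision. For $0\le i<r$, choose a unit vector $h_i\in F_0$ with $\langle h_i,Jx_i\rangle=0$.

(II) *We construct a random embedding.* We claim that for each $\delta\in(0,1)$ there are a random $\delta$-isometry $\iota:F_0\to E$ and random vectors $U_i\in E$, on a finite probability space, such that
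$$\sum_{i<r}\Bigl(\mathbb E\|U_i-\iota x_i\|+\mathbb E\bigl\|\mathbb E[\iota h_i\mid U_i]\bigr\|\Bigr)\le\delta.\tag{3.8}$$

Let $\ell_1(E;E)$ be the space of summable $E$-valued functions on the set $E$. To each deterministic choice of $\iota$ and $(U_i)$, associate the element
$$\bigl(1_{\{U_i\}}\,\iota h_i,\ \|U_i-\iota x_i\|\bigr)_{i<r}$$
of the $\ell_1$-sum of $r$ copies of $\ell_1(E;E)\oplus_1\mathbb R$. The left side of (3.8) is exactly the norm of a convex combination of these elements.

If the claim fails, the Hahn–Banach theorem gives mappings $A_i:E\to B_{E^*}$ with
$$\sum_{i<r}\bigl(\langle\iota h_i,A_iU_i\rangle+\|U_i-\iota x_i\|\bigr)\ge\delta$$
for every $\delta$-isometry $\iota$ and all $U_i$. Here the coefficients of the nonnegative terms have been increased to $1$. Define
$$\Theta_i(u,v)=\sup_{U\in E}\bigl(\langle u-v,A_iU\rangle-\|U-u\|\bigr).$$
These bifunctions are Lipschitz, convex in $v$, and zero on the diagonal. Every $\delta$-isometry satisfies
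$$\sum_{i<r}\Theta_i\bigl(\iota x_i,\iota(x_i+h_i)\bigr)\le-\delta.\tag{3.9}$$

Choose distinct $s_i\in(0,1/2)$ and Lipschitz functions $\chi_i\ge0$ with disjoint supports, such that $\chi_i=1$ near $s_i$. The bifunction
$$\Theta(u,v)=\sum_{i<r}\chi_i(\|u\|)\,\Theta_i(u/s_i,v/s_i)$$
is regular and vanishes on the diagonal. Apply (2.1) with $p=s_ix_i$ and the points $s_i(x_i+h_i)$. For small $\varepsilon$, every term in (3.9) is at least $-\varepsilon$. This contradiction proves the claim.

(III) *We run around the cycle in both directions.* Let $\mathbb E_i$ be conditional expectation given $U_i$, and put $\mathbb E_r=\mathbb E_0$. By (3.8), for $z\in B_{F_0}$,
$$\mathbb E_i(\iota z)=\langle z,Jx_i\rangle\,\iota x_i+O(\delta)\quad\text{in }L_1(E).$$
Let $P=\mathbb E_0\mathbb E_1\cdots\mathbb E_r$. This Markov operator preserves the probability measure, and its adjoint is $P^*=\mathbb E_r\cdots\mathbb E_1\mathbb E_0$. For the random unit vector $u=\iota x/\|\iota x\|$,
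$$P^nu=a^nu+O(nr\delta),\qquad (P^*)^nu=b^nu+O(nr\delta).$$

Let $u_0,u_n$ be the values of $u$ at times $0,n$ of the stationary Markov chain with transition operator $P$. Choose a norming functional $j(v)$ for each unit vector $v\in E$. Then
$$\mathbb E\langle u_n,j(u_0)\rangle=a^n+O(nr\delta),\qquad
\mathbb E\langle u_0,j(u_n)\rangle=b^n+O(nr\delta).\tag{3.10}$$

By uniform convexity and Markov's inequality, there is $\gamma\in(0,1)$, depending only on the modulus of $E$, with the following property. If the first expectation in (3.10) exceeds $1-\gamma$, then $\mathbb E\|u_n-u_0\|\le1/2$. The second expectation is then at least $1/2$. Letting first $\delta$ and then the mesh tend to $0$, we obtain
$$(1-\alpha)^n>1-\gamma\quad\Longrightarrow\quad(1-\beta)^n\ge\tfrac12.\tag{3.11}$$

If $\alpha\ge\gamma/2$, then $\beta\le2\le4\alpha/\gamma$. Otherwise (3.11) with $n=1$ gives $\beta\le1/2$. It then gives $n\beta\le1$ whenever $n\alpha\le\gamma/2$. Again $\beta\le4\alpha/\gamma$. Thus (a) holds with $K=4/\gamma$. □

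The next two theorems specialize Theorem 3.1 to cases (I) and (II) of the Introduction. In both, $E$ is the space constructed there for the constant $K$.

**Theorem 3.4.** *Let $F$ be $K$-symmetric. Given finitely many real functions on $E$ that are uniformly continuous on bounded sets, a finite-dimensional $F_0\subset F$, and $\varepsilon>0$, there is an $\varepsilon$-isometry $\iota:F_0\to E$ such that each function varies by at most $\varepsilon$ on the image of the unit sphere.*

*In particular, $F$ is finitely representable in every equivalent norm on $E$. Hence, if a property passes to finitely representable spaces and can be achieved in every superreflexive space by renorming, then every $K$-symmetric space already has it.*

*Proof.* For each function $h$, apply (3.1) to $\Theta(u,v)=\pm h(u)$ with $s=1$. If $h$ is an equivalent norm, then $h\circ\iota$ is almost proportional to the norm of $F_0$. □

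**Theorem 3.5.** *Let $F$ be finite-dimensional and $K$-symmetric, let $A_1,\dots,A_l:E\to E^*$ be uniformly continuous on bounded sets, and let $\varepsilon>0$. There are an $\varepsilon$-isometry $\iota:F\to E$ and real numbers $c_1,\dots,c_l$ such that*
$$\|\iota^*A_j\iota x-c_jJx\|\le\varepsilon\qquad(\|x\|=1,\ 1\le j\le l).$$

*Proof.* Apply (3.1) to $\Theta(u,v)=\pm\langle v,A_ju\rangle$ with $s=1$. Fix a unit vector $z$ and take $c_j=\langle\iota z,A_j\iota z\rangle$. □

*Remark 3.6.* Theorem 3.1 covers monotone and nonmonotone regular bifunctions alike, but the necessity proof in Theorem 3.3 uses bifunctions that need not be monotone. We do not claim that (1.2) is necessary when only monotone bifunctions, or only equivalent norms, are tested. Nor do we claim that $E$ itself satisfies (1.2).
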